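# Error bounds for randomized two-sided Rayleigh quotients at multiple, clustered and defective joint eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint eigenvalues of nearly commuting $n\times n$ matrices can be approximated by two-sided Rayleigh quotients formed with the eigenvectors of one random linear combination. The error bound of He, Kressner and Plestenjak for this method is asymptotic, excludes defective eigenvalues, and contains a factor that can be arbitrarily large at a multiple eigenvalue. We prove non-asymptotic bounds for arbitrary perturbations of size $\epsilon$. A semisimple joint eigenvalue of any multiplicity obeys, in mean square, the same first-order bound as a simple one. For a family diagonalized by $X$, the root mean square distance of the output to the joint spectrum is at most $38\sqrt n\,\kappa_2(X)\epsilon$, whatever the gaps and the number of matrices. This is optimal up to the constant. For defective eigenvalues of index $m$ we obtain the rate $\epsilon^{1/m}$.

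## 1 Introduction

Consider a family $\mathcal A=\{A_1,\dots,A_d\}$ of pairwise commuting complex $n\times n$ matrices. A single unitary similarity makes all of them upper triangular, and the $j$th diagonal entries form the joint eigenvalue $\boldsymbol\lambda^{(j)}\in\mathbb C^d$. In computations one only has the matrices

$$\widetilde A_k=A_k+\epsilon E_k,\qquad \|E_1\|_F^2+\dots+\|E_d\|_F^2=1,\qquad\epsilon>0,\tag{1}$$

which need not commute.

He, Kressner and Plestenjak [11] draw $\mu$ uniformly from the unit sphere of $\mathbb C^d$ and compute right and left eigenvectors $\widetilde x_i,\widetilde y_i$ of $\widetilde A(\mu)=\sum_k\mu_k\widetilde A_k$, with $\|\widetilde x_i\|_2=\widetilde y_i^*\widetilde x_i=1$. The approximations they recommend are the two-sided Rayleigh quotients $\boldsymbol\rho_i=(\widetilde y_i^*\widetilde A_k\widetilde x_i)_{k=1}^d$. For a semisimple joint eigenvalue $\boldsymbol\lambda$ of multiplicity $p$, their main theorem [11, Theorem 4.2] gives

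$$\|\boldsymbol\rho_i-\boldsymbol\lambda\|_2\le\|\widetilde y_i\|_2\,\epsilon+\mathcal O(\epsilon^2),\qquad i=1,\dots,p.\tag{2}$$

When $p=1$, the factor $\|\widetilde y_i\|_2$ tends to the condition number $\kappa(\boldsymbol\lambda)$ as $\epsilon\to0$. When $p>1$ it can be arbitrarily large, and [11, Section 4.3] offers evidence for its moderate size only under a Gaussian model of the perturbation. The remainder in (2) depends on $\mu$ and on the gaps, so clusters are not covered. Neither are defective eigenvalues. Experiments nevertheless suggest that the method works in all three situations [11, Examples 5.4 and 5.5].

We prove that it does, using only the randomness of $\mu$. For a semisimple eigenvalue, the non-asymptotic Theorem 4.4 implies

$$\limsup_{\epsilon\to0}\ \sup_{E_1,\dots,E_d}\ \mathrm{Prob}\Big(\sum_{i=1}^p\|\boldsymbol\rho_i-\boldsymbol\lambda\|_2^2>R^2\kappa(\boldsymbol\lambda)^2\epsilon^2\Big)\le\frac1{R^2}.\tag{3}$$

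Thus $\kappa(\boldsymbol\lambda)$ replaces $\|\widetilde y_i\|_2$, with no factor depending on $n$, $d$ or $p$. If $X$ diagonalizes $\mathcal A$, then Theorem 4.5 gives, for every $\epsilon>0$,

$$\mathbb E\sum_{i=1}^n\min_j\|\boldsymbol\rho_i-\boldsymbol\lambda^{(j)}\|_2^2\le1400\,n\,\kappa_2(X)^2\epsilon^2.\tag{4}$$

A one-to-one matching with the joint eigenvalues costs an additional factor $\mathcal O(\log^2 (2n))$ in (4). Both results extend to defective eigenvalues.

Random linear combinations have long been used for polynomial systems [5] and, more recently, in Prony's method [7]; see also the survey [8]. For real symmetric matrices with symmetric perturbations, He and Kressner [10] proved a gap-free bound. In that setting the computed eigenvectors are orthonormal, so the difficulty in (2) does not arise. Perturbation bounds for joint spectra such as [3] compare two commuting families. For one normal matrix and an arbitrary perturbation, Sun [17] proved a matching bound with the factor $n$ that appears in (4).

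Our proofs rest on an exact second moment identity for Rayleigh quotients. When the linear combination is a Ginibre matrix, the identity concerns eigenvalue condition numbers, for which related formulas and bounds appear in [1, 2, 4].

Section 2 fixes notation, and Section 3 states the algorithm and proves the identity. The error bounds are in Section 4, and Section 5 examines their sharpness. An appendix contains the proof of a matching lemma.

## 2 Preliminaries

We write $a\cdot b=\sum_ka_kb_k$, and $B(\mu)=\sum_k\mu_kB_k$ for any family $\mathcal B=\{B_1,\dots,B_d\}$. The symbols $\partial_k,\bar\partial_k$ denote Wirtinger derivatives with respect to $\mu_k$, and $\nabla,\bar\nabla$ the corresponding gradients. The random vectors $g,h\in\mathbb C^d$ are independent, with density $\pi^{-d}\mathrm e^{-\|\cdot\|_2^2}$.

### 2.1 Spectral projections of commuting families

The space $\mathbb C^n$ is the direct sum of the joint root subspaces of $\mathcal A$. Fix a joint eigenvalue $\boldsymbol\lambda$ of algebraic multiplicity $p$, and let $P$ be the projection onto its root subspace along the others. We put $\kappa(\boldsymbol\lambda)=\|P\|_2$, which agrees with [11, Definition 2.10] in the semisimple case.

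Let $N(\mu)=A(\mu)-(\boldsymbol\lambda\cdot\mu)I$. The *index* of $\boldsymbol\lambda$ is the least $m$ such that $N(\mu)^mP=0$ for all $\mu$. Thus $m\le p$, and $m=1$ exactly when $\boldsymbol\lambda$ is semisimple. Let $\alpha$ be the maximum, over unit vectors $\mu$, of the norm of $N(\mu)$ restricted to the range of $P$.

As in [11], separation is measured by

$$\tau(\mu)=\min_{\boldsymbol\lambda^{(j)}\ne\boldsymbol\lambda}\tau_j(\mu),\qquad \tau_j(\mu)=\frac{|(\boldsymbol\lambda^{(j)}-\boldsymbol\lambda)\cdot\mu|}{\|\boldsymbol\lambda^{(j)}-\boldsymbol\lambda\|_2\|\mu\|_2},$$

with $\tau=1$ if $p=n$. If $\tau(\mu)>0$, then $N(\mu)$ is invertible on $\ker P$. We denote by $S(\mu)$ this inverse, extended by zero on the range of $P$.

### 2.2 Eigenvalues of linear combinations

The next lemma is standard analytic perturbation theory; see [14, Chapter II].

**Lemma 2.1.** *For any family $\mathcal B$ there is a nonzero homogeneous polynomial $\Delta$ such that, near each point with $\Delta(\mu)\ne0$, the eigenvalues of $B(\mu)$ are given by holomorphic functions $z_1,\dots,z_n$. They satisfy $\mu\cdot\nabla z_i=z_i$, and the list of gradients is unchanged when $\mu$ is rescaled. Given $c\in\mathbb C^d$, the following hold for almost every $\mu$.*

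1) *If $z_i(\mu)$ is semisimple and $x,y$ are any corresponding right and left eigenvectors with $y^*x=1$, then $y^*B_kx=\partial_kz_i(\mu)$ for all $k$.*

2) *If $z_i(\mu)=c\cdot\mu$, then $\nabla z_i(\mu)=c$.*

*Proof.* Let $\Delta$ be the discriminant, in $z$, of the product of the distinct irreducible factors of $\det(zI-B(\mu))$. On a small ball where $\Delta\ne0$, the distinct eigenvalues stay distinct and have constant multiplicities. They and their spectral projections $P_i$ are therefore holomorphic. The scaling properties follow from $B(t\mu)=tB(\mu)$.

On such a ball, each of the holomorphic functions $(B(\mu)-z_iI)P_i$ and $z_i-c\cdot\mu$ vanishes either identically or only on a null set. This proves 2). For 1), differentiate $(B(\mu)-z_iI)P_i\equiv0$ and multiply by $y^*$ and $x$. Countably many balls cover $\{\Delta\neq0\}$. ∎

## 3 Rayleigh quotients

We analyze the two-sided option of [11, Algorithm 1] in exact arithmetic, with the perturbation (1) fixed before $\mu$ is drawn.

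> **Algorithm 1.**
> 1. Set $\mu=g/\|g\|_2$.
> 2. Compute $\widetilde X,\widetilde Y$ with $\widetilde Y^*\widetilde X=I$ and $\widetilde Y^*\widetilde A(\mu)\widetilde X$ diagonal.
> 3. Return $\boldsymbol\rho_i=(\widetilde y_i^*\widetilde A_1\widetilde x_i,\dots,\widetilde y_i^*\widetilde A_d\widetilde x_i)$ for $i=1,\dots,n$.

By Lemma 2.1, almost surely

$$\boldsymbol\rho_i=\nabla z_i(\mu)=\nabla z_i(g),\tag{5}$$

where the $z_i$ are the eigenvalues of $\widetilde A(\cdot)$. If $\widetilde A(\mu)$ is not diagonalizable, we take (5) as the definition of $\boldsymbol\rho_i$. It still equals the Rayleigh quotient at every semisimple eigenvalue of $\widetilde A(\mu)$, and all results below remain valid.

In the rest of this section, $\mathcal B$ is an arbitrary family with eigenvalues $z_i$, the vector $c\in\mathbb C^d$ is fixed, and $f_i(\mu)=z_i(\mu)-c\cdot\mu$. Inside expectations, functions are evaluated at $g$ unless stated otherwise. The following identity is a Gaussian form of the area principle of complex analysis.

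**Lemma 3.1.** *Let $\psi\in C^1[0,\infty)$ be real, with $\psi(0)=0$ and $\psi'$ bounded. Let $W$ be a real Lipschitz function on the unit sphere, extended by $W(\mu)=W(\mu/\|\mu\|_2)$. Let $\mathcal J(\mu)$ be either $\{1,\dots,n\}$ or $\{i:|f_i(\mu)|<r_0\|\mu\|_2\}$. In the latter case, assume that no $|f_i(\mu)|$ equals $r_0\|\mu\|_2$ at nonzero points of the support of $W$. Then*

$$\mathbb E\sum_{i\in\mathcal J}W\psi'(|f_i|^2)\|\nabla f_i\|_2^2=\mathbb E\sum_{i\in\mathcal J}\Big(W\psi(|f_i|^2)-\frac{\psi(|f_i|^2)}{f_i}\,\bar\nabla W\cdot\nabla f_i\Big),\tag{6}$$

*where the quotient is zero if $f_i=0$.*

*Proof.* The function $\varphi(\zeta)=\psi(|\zeta|^2)/\zeta$ is $C^1$ on $\mathbb C$, is $\mathcal O(|\zeta|)$, and satisfies $\partial\varphi/\partial\bar\zeta=\psi'(|\zeta|^2)$.

Fix $k$ and all coordinates except $t=\mu_k$. For almost every choice of these coordinates, $\Delta$ has finitely many zeros on the resulting line. Away from them, and from $\mu=0$, the function

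$$H(t)=W\sum_{i\in\mathcal J}\varphi(f_i)\,\partial_kf_i$$

is single-valued and locally Lipschitz. Near an exceptional point $t_0$, the Puiseux expansions of the eigenvalues give $\partial_kf_i=\mathcal O(|t-t_0|^{-1+1/n})$. At infinity $f_i=\mathcal O(|t|)$, so $\partial_kf_i=\mathcal O(1)$ by Cauchy's estimate.

Apply Green's formula to $H\mathrm e^{-|t|^2}$ on a large disc with small discs around the exceptional points removed. The boundary terms tend to zero, which leaves $\int\bar\partial_kH\,d\gamma=\int tH\,d\gamma$ for the standard complex Gaussian measure $\gamma$. Explicitly,

$$\int\sum_{i\in\mathcal J}W\psi'(|f_i|^2)|\partial_kf_i|^2\,d\gamma=\int\sum_{i\in\mathcal J}\varphi(f_i)\,\partial_kf_i\,(\mu_kW-\bar\partial_kW)\,d\gamma,\tag{7}$$

and both integrals converge absolutely.

First take $W=1$, $\psi(u)=u$ and all indices. Then (7) and the Cauchy–Schwarz inequality give $\int\sum_i|\partial_kf_i|^2d\gamma\le\int|t|^2\sum_i|f_i|^2d\gamma$. Hence $\mathbb E\sum_i\|\nabla f_i\|_2^2<\infty$.

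In the general case, $|f_i|/\|\mu\|_2$ and $\|\mu\|_2\|\bar\nabla W\|_2$ are bounded, so (7) may now be integrated over the other coordinates. Summing over $k$ and using $\mu\cdot\nabla f_i=f_i$ gives (6). ∎

The simplest case of (6), together with Schur's inequality, reads

$$\mathbb E\sum_{i=1}^n\|\nabla z_i-c\|_2^2=\mathbb E\sum_{i=1}^n|z_i(g)-c\cdot g|^2\le\sum_{k=1}^d\|B_k-c_kI\|_F^2.\tag{8}$$

The conditioning of the eigenvectors plays no role here.

To localize (8), call $w:[0,\infty)\to[0,\infty]$ a *weight* if it is nonincreasing and right-continuous, and put $\mathcal I(w)=\int_0^\infty2t\,w(t)\,dt$. We use the convention $\infty\cdot0=0$. Weights that depend on $g$ can be handled by rotating two independent Gaussian vectors, a device used for real polynomials by Kane [13].

**Lemma 3.2.** *Let $G=[g\ h]$, and let $w_G$ be a weight that depends measurably on $GG^*$ only. Then*

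$$\mathbb E\sum_{i=1}^nw_G(|f_i(g)|)\,|\nabla f_i(g)\cdot h|^2\le4n\,\mathbb E\,\mathcal I(w_G).$$

*Proof.* For a deterministic weight $w$ we have

$$\mathbb E\sum_iw(|f_i|)\|\nabla f_i\|_2^2\le n\,\mathcal I(w).\tag{9}$$

If $w$ is bounded and continuous, this is (6) with $W=1$ and $\psi(t)=\int_0^tw(\sqrt u)\,du\le\mathcal I(w)$. The general case follows by monotone convergence.

Suppose for the moment that $d=2$, and let $u=g/\|g\|_2$. The event $\|g\|_2^2\le2$ is independent of $u$ and has probability $1-3\mathrm e^{-2}>1/2$. On this event, $w(|f_i(u)|)\le w(|f_i(g)|/\sqrt2)$. Applying (9) to $w(\cdot/\sqrt2)$ gives

$$\mathbb E\sum_iw(|f_i(u)|)\|\nabla f_i(u)\|_2^2\le4n\,\mathcal I(w).\tag{10}$$

For general $d$, let $U=[u\ u']$ be an independent Haar distributed $2\times2$ unitary matrix. Then $GU$ has the same law as $G$, and $w_{GU}=w_G$. The expectation in the lemma is therefore

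$$\mathbb E\sum_iw_G(|f_i(Gu)|)\,|\nabla f_i(Gu)\cdot Gu'|^2\le\mathbb E\sum_iw_G(|f_i(Gu)|)\,\|G^T\nabla f_i(Gu)\|_2^2.$$

For fixed $G$ with $\Delta(g)\ne0$, the functions $u\mapsto f_i(Gu)$ are the shifted eigenvalues of the pair $\{B(g),B(h)\}$, with shift $G^Tc$. Their gradients are $G^T\nabla f_i(Gu)$ for almost every $u$. Apply (10) conditionally on $G$. ∎

## 4 Rayleigh quotient approximation error

Section 4.1 locates the eigenvalues of one perturbed matrix. Sections 4.2 and 4.3 turn this information into bounds for the gradients (5).

### 4.1 Structural bounds

With the notation of Section 2.1 and $\kappa=\kappa(\boldsymbol\lambda)$, put

$$r=\max\big\{2m\kappa\epsilon,\ (2m\kappa\alpha^{m-1}\epsilon)^{1/m}\big\}.$$

**Lemma 4.1.** *Let $\|\mu\|_2=1$, $\tau(\mu)>0$, $s>0$ and $\|S(\mu)\|_2\le s$. Put $\theta=\kappa s\epsilon$, and assume that*

$$\text{(a)}\ \ m=1\text{ and }\theta\le1/8,\qquad\text{or}\qquad\text{(b)}\ \ 2rs<1.$$

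*Then $N(\mu)+\epsilon E(\mu)$ has no eigenvalue on the circle $|z|=1/(2s)$ and exactly $p$ eigenvalues $f_1,\dots,f_p$ inside it. In case (a),*

$$\sum_{i=1}^p|f_i|^2\le\Big(\frac{\kappa\epsilon}{1-3\theta}\Big)^2\|E(\mu)\|_F^2.$$

*In case (b), $|f_i|\le r$ for $i=1,\dots,p$.*

*Proof.* We omit the argument $\mu$ and note that $\|E\|_F\le1$. For $0<|z|\le1/(2s)$,

$$(zI-N)^{-1}=\sum_{l=0}^{m-1}\frac{N^lP}{z^{l+1}}-S(I-zS)^{-1},\qquad \epsilon\|(zI-N)^{-1}\|_2\le\kappa\epsilon\sum_{l=0}^{m-1}\frac{\alpha^l}{|z|^{l+1}}+2s\epsilon.$$

In case (a), the right-hand side is at most $4\theta<1$ on the circle. In case (b), it is at most $1/2+rs<1$ on the annulus $r\le|z|\le1/(2s)$. For $0\le t\le1$, the matrix $N+t\epsilon E$ therefore has no eigenvalue on the circle or annulus, respectively. Continuity in $t$ proves the count and the bound in case (b).

In case (a), let the columns of $Q$ be an orthonormal basis of the invariant subspace for the $p$ enclosed eigenvalues, so that $(N+t\epsilon E)Q=QT$. Since $PN=0$ and $SN=I-P$,

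$$PQT=t\epsilon PEQ,\qquad (I-P)Q=S(QT-t\epsilon EQ).$$

The function $x(t)=\|(I-P)Q\|_2$ is continuous, with $x(0)=0$. The smallest singular value of $PQ$ is at least $1-x$. Whenever $x\le1/2$, we thus obtain

$$\|T\|_F\le\frac{\kappa\epsilon\|E\|_F}{1-x},\qquad x\le s(\|T\|_2+\epsilon)\le3\theta<\tfrac12.$$

Hence $x\le3\theta$ on all of $[0,1]$. At $t=1$, Schur's inequality $\sum_i|f_i|^2\le\|T\|_F^2$ completes the proof. ∎

In the absence of gaps, we cover the perturbed spectrum by weights centered at the unperturbed eigenvalues. For $M\succeq0$, define

$$w_j^M(t)=\big[(t^{-1}M-I)_+\big]_{jj},$$

where $(\cdot)_+$ is the positive part of a Hermitian matrix and the value at $t=0$ is the limit. This is a weight. Since $\int_0^a2t(a/t-1)\,dt=a^2$,

$$\mathcal I(w_j^M)=(M^2)_{jj}.\tag{11}$$

The second part of the next lemma is a matrix version of Cwikel's estimate [6], proved by the splitting method of Rumin [16] and Frank [9].

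**Lemma 4.2.** *Let $\Lambda=\mathrm{diag}(a_1,\dots,a_n)$, and let $z\in\mathbb C$ be such that all $t_j=|z-a_j|$ are positive. Put $D=\mathrm{diag}(t_1,\dots,t_n)$.*

1) *If $z$ is an eigenvalue of $\Lambda+F$ and $M=(F^*F+FF^*)^{1/2}$, then $\|D^{-1/2}M^{1/2}\|_2\ge1$.*

2) *If $M\succeq0$ and $\Pi_L$ is the coordinate projection onto $L\subseteq\{1,\dots,n\}$, then*

$$\|\Pi_LD^{-1/2}M^{1/2}\|_2\le1+\Big(\sum_{j\in L}w_j^M(t_j)\Big)^{1/2}.$$

*Proof.* 1) From $(zI-\Lambda)x=Fx$ we get $\|D^{1/2}x\|_2=\|D^{-1/2}Fx\|_2$, so $\|D^{-1/2}FD^{-1/2}\|_2\ge1$. The singular value decomposition gives $F=(FF^*)^{1/4}U(F^*F)^{1/4}$ with $U$ unitary. Both $(FF^*)^{1/2}$ and $(F^*F)^{1/2}$ are $\preceq M$, because the square root is operator monotone. Hence $\|D^{-1/2}FD^{-1/2}\|_2\le\|D^{-1/2}M^{1/2}\|_2^2$.

2) The left-hand side is the maximum of $\|M^{1/2}x\|_2$ over vectors $x$ supported in $L$ with $x^*Dx=1$. For $u>0$, let $Q_u$ be the spectral projection of $M$ for $(u,\infty)$, and let $\Pi_u$ be the coordinate projection onto $\{j\in L:t_j\le u\}$. Then

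$$\|M^{1/2}x\|_2^2=\int_0^\infty\|Q_ux\|_2^2\,du,\qquad \|Q_ux\|_2\le\|x-\Pi_ux\|_2+\|Q_u\Pi_uD^{-1/2}\|_F.$$

Moreover, $\int_0^\infty\|x-\Pi_ux\|_2^2\,du=x^*Dx=1$ and

$$\int_0^\infty\|Q_u\Pi_uD^{-1/2}\|_F^2\,du=\sum_{j\in L}\frac1{t_j}\int_{t_j}^\infty(Q_u)_{jj}\,du=\sum_{j\in L}w_j^M(t_j).$$

The triangle inequality in $L^2(du)$ gives the claim. ∎

To keep track of multiplicities we also need the following result, proved in Appendix A.

**Lemma 4.3.** *Let $z_1,\dots,z_n$ be the eigenvalues of $\mathrm{diag}(a_1,\dots,a_n)+F$, and put $c_n=20480\lceil\log_2(8n)\rceil$. There is a permutation $\sigma$ such that, for each $i$, either $z_i=a_{\sigma(i)}$ or*

$$\sum_{j=1}^n\frac{(F^*F+FF^*)_{jj}}{|z_i-a_j|^2+|a_{\sigma(i)}-a_j|^2}\ge\frac1{c_n}.$$

### 4.2 A probabilistic bound for multiple eigenvalues

Number the eigenvalues of $\widetilde A(\mu)$ so that the first $p$ are closest to $\boldsymbol\lambda\cdot\mu$, and set

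$$\mathrm{err}=\Big(\sum_{i=1}^p\|\boldsymbol\rho_i-\boldsymbol\lambda\|_2^2\Big)^{1/2}.$$

Fix $\delta\in(0,1)$, and choose $s>0$ with $\|S(\mu)\|_2\le s$ for all unit vectors satisfying $\tau(\mu)\ge\delta^2$. By compactness, such an $s$ exists and depends only on $\mathcal A$, $\boldsymbol\lambda$ and $\delta$. If $X$ diagonalizes $\mathcal A$ and $p<n$, one may take $s=\kappa_2(X)/(\delta^2\,\mathrm{gap})$, where $\mathrm{gap}$ is the distance from $\boldsymbol\lambda$ to the other joint eigenvalues.

**Theorem 4.4.** *Let $\boldsymbol\lambda$ be a joint eigenvalue of a commuting family, with multiplicity $p$ and index $m$, and consider any perturbation (1). Put $\nu=(n-p)(d-1)$, $\eta=\sqrt{2\nu/\log(1/\delta)}$ and $\theta=\kappa(\boldsymbol\lambda)s\epsilon$. Define $\Gamma$ in either of the following ways.*

1) *If $\boldsymbol\lambda$ is semisimple and $\theta\le1/8$, let $\displaystyle\Gamma=\frac{1+\eta}{1-3\theta}\,\kappa(\boldsymbol\lambda)\,\epsilon$.*

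2) *If $2rs<1$, let $\Gamma=\sqrt p\,(\sqrt d+\eta)\,r$.*

*Then $\mathbb E\big[\mathrm{err}^2\,\mathbf 1_{\tau\ge\delta}\big]\le\Gamma^2$, and for every $R>0$,*

$$\mathrm{Prob}(\mathrm{err}>R\,\Gamma)\le\frac1{R^2}+\nu\delta^2.\tag{12}$$

*Proof.* Put $\ell=\log(1/\delta)$ and

$$\chi=\min\big\{1,\max\{0,\ \ell^{-1}\log(\tau/\delta^2)\}\big\}.$$

This function is Lipschitz on the sphere. It equals $1$ where $\tau\ge\delta$ and vanishes where $\tau\le\delta^2$.

If $\nu=0$, then $\tau=\chi=1$. Otherwise each $\tau_j^2$ has density $(d-1)(1-t)^{d-2}\le d-1$ on $[0,1]$, and differentiation gives

$$\|g\|_2^2\,\|\bar\nabla\log\tau_j\|_2^2=\tfrac14(\tau_j^{-2}-1).$$

Almost everywhere, $\bar\nabla\chi$ is either zero or equal to $\ell^{-1}\bar\nabla\log\tau_j$ for some $j$ with $\delta^2<\tau_j<\delta$. In all cases, therefore,

$$\mathrm{Prob}(\tau<\delta)\le\nu\delta^2,\qquad \mathbb E\,\|g\|_2^2\|\bar\nabla\chi\|_2^2\le\frac{\nu}{4\ell^2}\int_{\delta^4}^{\delta^2}\frac{dt}t=\frac{\eta^2}4.\tag{13}$$

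By Lemma 4.1, we may apply Lemma 3.1 to $\widetilde{\mathcal A}$ with $c=\boldsymbol\lambda$, $W=\chi^2$, $\psi(t)=t$ and $r_0=1/(2s)$. Define nonnegative numbers $x,a,b$ by

$$x^2=\mathbb E\,\chi^2\mathrm{err}^2,\qquad a^2=\mathbb E\,\chi^2\sum_{i\le p}|f_i|^2,\qquad b^2=\mathbb E\,\|\bar\nabla\chi\|_2^2\sum_{i\le p}|f_i|^2.$$

Then (6) and the Cauchy–Schwarz inequality give $x^2\le a^2+2bx$. Since $x$ is finite by (8), it follows that $x\le a+2b$.

In case 1), we use Lemma 4.1(a), scaled from $\mu$ to $g$, together with $\mathbb E\|E(g)\|_F^2=1$, $\|E(g)\|_F\le\|g\|_2$ and (13). This yields $a\le\kappa\epsilon/(1-3\theta)$ and $2b\le\eta\kappa\epsilon/(1-3\theta)$.

In case 2), we have $\sum_{i\le p}|f_i|^2\le pr^2\|g\|_2^2$ on the support of $\chi$. This yields $a\le\sqrt{pd}\,r$ and $2b\le\sqrt p\,\eta r$.

In both cases $x\le\Gamma$. Markov's inequality and (13) now give (12). ∎

Letting first $\epsilon\to0$ and then $\delta\to0$ in part 1) proves (3). In the same way, part 2) proves (3) for a defective eigenvalue, with $\kappa(\boldsymbol\lambda)\epsilon$ replaced by $\sqrt{pd}\,(2m\kappa(\boldsymbol\lambda)\alpha^{m-1}\epsilon)^{1/m}$. This accounts for the error level $\epsilon^{1/3}$ observed in [11, Example 5.5]. Neither part places any condition on the Jordan structure of the other joint eigenvalues.

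### 4.3 Probabilistic bounds without gaps

Let $\Lambda_k=\mathrm{diag}(\lambda_k^{(1)},\dots,\lambda_k^{(n)})$. For any invertible matrix $X$, put

$$F_k=X^{-1}\widetilde A_kX-\Lambda_k,\qquad \epsilon_X^2=\sum_{k=1}^d\|F_k\|_F^2.$$

If $X^{-1}A_kX=\Lambda_k$ for all $k$, then $\epsilon_X\le\kappa_2(X)\epsilon$, so the next theorem contains (4).

**Theorem 4.5.** *For every commuting family, every perturbation (1) and every invertible $X$, the following hold.*

1) *The distances to the joint spectrum satisfy*

$$\mathbb E\sum_{i=1}^n\min_j\|\boldsymbol\rho_i-\boldsymbol\lambda^{(j)}\|_2^2\le1400\,n\,\epsilon_X^2.$$

2) *With an absolute constant $C$ and the minimum taken over all permutations,*

$$\mathbb E\min_\sigma\sum_{i=1}^n\|\boldsymbol\rho_i-\boldsymbol\lambda^{(\sigma(i))}\|_2^2\le C\,n\log^2(2n)\,\epsilon_X^2.$$

*Proof.* The $z_i=z_i(g)$ are the eigenvalues of $\mathrm{diag}(a_1,\dots,a_n)+F(g)$, where $a_j=\boldsymbol\lambda^{(j)}\cdot g$. Define

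$$M_g=\big(F(g)^*F(g)+F(g)F(g)^*\big)^{1/2},\qquad M_G=(M_g^2+M_h^2)^{1/2}.$$

Then $M_G\succeq M_g$, the matrix $M_G$ depends only on $GG^*$, and $\mathbb E\,\mathrm{tr}\,M_G^2=4\epsilon_X^2$. We write $\mathbb E_h$ for the expectation over $h$ with $g$ fixed.

1) Let $\beta=4\sqrt{\mathrm e}$. We claim that for almost every $g$ and every $i$,

$$\min_j\|\boldsymbol\rho_i-\boldsymbol\lambda^{(j)}\|_2^2\le2\,\mathbb E_h\sum_jw_j^{\beta M_G}(|z_i-a_j|)\,|(\boldsymbol\rho_i-\boldsymbol\lambda^{(j)})\cdot h|^2.\tag{14}$$

If $z_i=a_j$ for some $j$, the left-hand side vanishes by Lemma 2.1 2). Otherwise let $D=\mathrm{diag}(|z_i-a_j|)_{j=1}^n$, and let $\xi$ be a unit left singular vector of $D^{-1/2}M_g^{1/2}$ for its largest singular value. That singular value is at least $1$ by Lemma 4.2 1), and $\xi$ does not depend on $h$. Consider the random set

$$L=\big\{j:\ |(\boldsymbol\rho_i-\boldsymbol\lambda^{(j)})\cdot h|^2\ge\tfrac12\|\boldsymbol\rho_i-\boldsymbol\lambda^{(j)}\|_2^2\big\}.$$

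Each $j$ belongs to $L$ with probability at least $\mathrm e^{-1/2}$, so $\beta\,\mathbb E_h\|\Pi_L\xi\|_2^2\ge4$. With $\Sigma=\sum_{j\in L}w_j^{\beta M_G}(|z_i-a_j|)$, Lemma 4.2 2) gives

$$\sqrt\beta\,\|\Pi_L\xi\|_2\le\|\Pi_LD^{-1/2}(\beta M_g)^{1/2}\|_2\le\|\Pi_LD^{-1/2}(\beta M_G)^{1/2}\|_2\le1+\sqrt\Sigma.$$

Taking $L^2$ norms in $h$ shows that $\mathbb E_h\Sigma\ge1$. By the definition of $L$, this implies (14).

Now sum (14) over $i$, take expectations, and apply Lemma 3.2 with $c=\boldsymbol\lambda^{(j)}$ for each $j$. By (11), the result is at most

$$8n\beta^2\,\mathbb E\,\mathrm{tr}\,M_G^2=512\,\mathrm e\,n\,\epsilon_X^2\le1400\,n\,\epsilon_X^2.$$

2) Put $b_j=2c_n(M_g^2)_{jj}$ and $b=\sum_jb_j$. Define the weights

$$v_j(t)=\min\{1,b_j/t^2\}\,\mathbf 1_{t^2<b},$$

with $v_j=0$ if $b_j=0$. Let $\sigma$ be the permutation from Lemma 4.3.

Suppose that $z_i\ne a_{\sigma(i)}$, and write $t_j^2=|z_i-a_j|^2+|a_{\sigma(i)}-a_j|^2$. Then $\sum_jb_j/t_j^2\ge2$, and the terms with $t_j^2\ge b$ contribute at most $1$. Hence $\sum_jv_j(t_j)\ge1$. The triangle inequality and the monotonicity of $v_j$ give

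$$\|\boldsymbol\rho_i-\boldsymbol\lambda^{(\sigma(i))}\|_2^2\le2\sum_jv_j(|z_i-a_j|)\|\boldsymbol\rho_i-\boldsymbol\lambda^{(j)}\|_2^2+2\sum_jv_j(|a_{\sigma(i)}-a_j|)\|\boldsymbol\lambda^{(\sigma(i))}-\boldsymbol\lambda^{(j)}\|_2^2.$$

By Lemma 2.1 2), this also holds almost surely when $z_i=a_{\sigma(i)}$. After summation over $i$, the right-hand side no longer involves $\sigma$.

Define $\widehat b_j,\widehat b,\widehat v_j$ in the same way, with $M_G$ in place of $M_g$. Then $v_j\le\widehat v_j$. Since $v_j$ does not depend on $h$, for every fixed vector $y$ we have

$$v_j(t)\|y\|_2^2\le\mathbb E_h\,\widehat v_j(t)|y\cdot h|^2.$$

By concavity of the logarithm,

$$\sum_j\mathcal I(\widehat v_j)=\sum_{j:\,\widehat b_j>0}\widehat b_j\big(1+\log(\widehat b/\widehat b_j)\big)\le(1+\log n)\,\widehat b.$$

Apply Lemma 3.2 to $\widetilde{\mathcal A}$ for the first sum and to $\{\Lambda_1,\dots,\Lambda_d\}$ for the second. The expectation in 2) is then at most

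$$16n(1+\log n)\,\mathbb E\,\widehat b=128\,c_n\,n(1+\log n)\,\epsilon_X^2.\qquad∎$$

Since $X$ is arbitrary, the diagonal scaling familiar from Henrici-type bounds [3, 12] covers defective families.

**Corollary 4.6.** *Suppose that $X^{-1}A_kX=\Lambda_k+U_k$, where all $U_k$ are strictly block upper triangular for one partition into $m$ blocks. Put $\omega^2=\sum_k\|U_k\|_F^2$. Then both bounds of Theorem 4.5 hold with $\epsilon_X$ replaced by*

$$2\max\big\{\kappa_2(X)\epsilon,\ (\omega^{m-1}\kappa_2(X)\epsilon)^{1/m}\big\}.$$

*After reordering its joint eigenvalues, every commuting family has such a form with $m$ equal to their largest index.*

*Proof.* For $T=\mathrm{diag}(I,tI,\dots,t^{m-1}I)$ with $0<t\le1$, we have $\epsilon_{XT}\le t\omega+t^{1-m}\kappa_2(X)\epsilon$. Choose $t=\min\{1,(\kappa_2(X)\epsilon/\omega)^{1/m}\}$, with $t=1$ if $\omega=0$.

For the last statement, comparing coefficients in $N(\mu)^mP\equiv0$ shows that every product of $m$ factors $A_k-\lambda_kI$ vanishes on the root subspace of $\boldsymbol\lambda$. In each root subspace, choose a basis adapted to the common kernels of the products of length $1,\dots,m$. Then group all basis vectors by the length at which they first appear. ∎

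## 5 Examples

The following examples show which parts of the bounds are sharp. We write $J$ for the nilpotent upper Jordan block. Its perturbation $J+\epsilon e_me_1^T$ in size $m$ already shows that the exponent $1/m$ cannot be improved.

**Example 5.1.** Let $\boldsymbol\lambda$ be any semisimple joint eigenvalue of any commuting family. Choose a unit vector $u$ with $\|Pu\|_2=\kappa(\boldsymbol\lambda)$. Take $E_1=u(Pu)^*/\kappa(\boldsymbol\lambda)$ and $E_k=0$ for $k>1$.

Since $E_1$ has rank one, $p-1$ of the functions $f_1,\dots,f_p$ vanish identically. Where $\tau(\mu)>0$ and $\epsilon$ is small, the remaining one is holomorphic in $(\mu,\epsilon)$ and equals $\epsilon\mu_1\,\mathrm{tr}(PE_1)+\mathcal O(\epsilon^2)$. Hence $\mathrm{err}=\kappa(\boldsymbol\lambda)\epsilon+\mathcal O(\epsilon^2)$, so the leading factor in Theorem 4.4 1) is attained.

**Example 5.2.** Let $n=p\ge2$, $d=2$ and $A_1=A_2=0$. Take $E_1=cJ$ and $E_2=ct\,e_pe_1^T$, where $t>0$ and $c$ is fixed by (1). The eigenvalues of $\widetilde A(\mu)$ are $\epsilon c\mu_1\zeta$ with $\zeta^p=t\mu_2/\mu_1$. The right eigenvector is $(1,\zeta,\dots,\zeta^{p-1})^T$, and the left one is the row $(1,\zeta^{-1},\dots,\zeta^{1-p})$.

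Thus $\|\widetilde y_i\|_2\ge|\zeta|^{1-p}/p$, and for almost every $\mu$ the coefficient in (2) tends to infinity as $t\to0$. In contrast, (8) gives $\mathbb E\,\mathrm{err}^2\le\epsilon^2$ for all $t$.

For fixed $t$, the modulus of the second component of $\boldsymbol\rho_i$ is a constant multiple of $|\mu_1/\mu_2|^{1-1/p}$. Its tail probability is of order $R^{-2p/(p-1)}$. Consequently no bound holds uniformly in $\mu$, and the exponent $2$ in (3) is the largest one valid for all multiplicities.

**Example 5.3.** Let $n\ge2$, $\kappa\ge1$ and $T=\mathrm{diag}(\kappa,1,\dots,1)$. Take

$$A_1=\kappa\epsilon\,T(J+e_ne_1^T)T^{-1},\qquad E_1=-\mathrm e^{\mathrm i\phi}e_ne_1^T,$$

and let all other $A_k$ and $E_k$ be zero. Since $J+e_ne_1^T$ is unitary, the family is diagonalized by a matrix $X$ with $\kappa_2(X)=\kappa$, and every joint eigenvalue has norm $\kappa\epsilon$.

For small $\phi\ne0$, the eigenvalues of $\widetilde A_1$ are distinct, and they tend to $0$ as $\phi\to0$. The left-hand side of (4) therefore tends to $n\kappa^2\epsilon^2$. Up to its constant, (4) is optimal for all $n\ge2$, $d$, $\kappa$ and $\epsilon$.

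## 6 Conclusions

Two-sided Rayleigh quotients are gradients of the eigenvalues of the linear combination. For a complex random combination, their mean square error is governed by the displacement of these eigenvalues, however ill-conditioned the computed eigenvectors are. This gives a sharp bound at multiple semisimple eigenvalues, a gap-free bound of optimal order, and the optimal exponent at defective eigenvalues.

We do not know whether the logarithms in Theorem 4.5 2) are necessary. The analysis does not cover real combinations, nor rounding errors inside the eigensolver, which depend on $\mu$.

## Appendix A. Matching of perturbed eigenvalues

We use the following fact [15, Chapter V, Theorem 2.4]: a continuous complex local martingale $Z$ with $\langle Z,Z\rangle=0$ is a time-changed planar Brownian motion, possibly on an enlarged probability space. The second step below is an elementary form of the Carleman–Beurling estimate for harmonic measure.

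*Proof of Lemma 4.3.* Let $\Lambda=\mathrm{diag}(a_1,\dots,a_n)$, $M=(F^*F+FF^*)^{1/2}$, $K=\lceil\log_2(8n)\rceil$ and $q=1/(2560K)$. Put

$$\Phi(z,R)=\sum_j\frac{(M^2)_{jj}}{R^2+|z-a_j|^2}.$$

Let $\Omega$ be the union of the spectra of $\Lambda+\zeta F$ over $|\zeta|\le2$. This set is compact.

*Step 1: the area of $\Omega$.* Write $w_j=w_j^{8M}$. For $z\in\Omega\setminus\{a_1,\dots,a_n\}$, Lemma 4.2 1), applied to $\zeta F$, gives $\|D^{-1/2}(8M)^{1/2}\|_2\ge2$. By Lemma 4.2 2), it follows that $\sum_jw_j(|z-a_j|)\ge1$.

The integral of $w_j(|z-a_j|)$ over a disc $\mathbb D(z_0,R)$ is at most $\pi\mathcal I(w_j)$. If $|z_0-a_j|\ge2R$, it is also at most $4\pi R^2\mathcal I(w_j)/|z_0-a_j|^2$, because $t^2w_j(t)\le\mathcal I(w_j)$. In either case it is at most $5\pi R^2\mathcal I(w_j)/(R^2+|z_0-a_j|^2)$. By (11),

$$\mathrm{area}\big(\Omega\cap\mathbb D(z_0,R)\big)\le320\,\pi R^2\,\Phi(z_0,R).\tag{15}$$

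*Step 2: Brownian motion in $\Omega$.* Suppose that $\Phi(z_0,R)\le q$. Split $\mathbb D(z_0,R)$ into $K$ concentric annuli of width $R/K$. Let $\theta_l$ be the area of $\Omega$ in the $l$th annulus, divided by $\pi R^2/(4K^2)$. By (15), $\sum_l\theta_l\le K/2$.

Start a Brownian motion at $z_0$. When it first meets the middle circle of the $l$th annulus, the disc of radius $R/(2K)$ around its position lies in that annulus. From there, its first hit of each concentric circle in this disc is uniformly distributed. Averaging over the radius shows that it stays in $\Omega$ until it leaves the disc with probability at most $\theta_l$.

By the strong Markov property and the arithmetic-geometric mean inequality, the motion reaches distance $R$ without leaving $\Omega$ with probability at most $\prod_l\theta_l\le2^{-K}$. Define

$$R(z_0)=\inf\{R>0:\Phi(z_0,R)\le q\}.$$

Letting $R$ decrease to $R(z_0)$, we find that the probability of getting farther than $R(z_0)$ from $z_0$ without leaving $\Omega$ is at most $2^{-K}$.

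*Step 3: pairing the eigenvalues.* The eigenvalues of $\Lambda+\zeta F$ are locally holomorphic in $\zeta$ outside a finite set. Choose $\zeta_0$ near $0$ such that neither $\zeta_0$ nor $1-\bar\zeta_0$ lies in this set. Run a Brownian motion $\zeta_t$ from $\zeta_0$ until it leaves the half disc

$$\{\zeta:\ |\zeta-\tfrac12|<\tfrac32,\ \mathrm{Re}\,\zeta<\tfrac12\}.$$

The harmonic measure of the diameter seen from $0$ is $1-\frac4\pi\arctan\frac13>\frac12$. For small $\zeta_0$, the path therefore exits through the diameter with probability greater than $1/2$. In that case it ends at the same point as the reflected Brownian motion $1-\bar\zeta_t$.

Both paths stay in $|\zeta|\le2$ and almost surely avoid the finite exceptional set. Continuing the eigenvalues along them gives $2n$ continuous processes with values in $\Omega$. Each is locally a holomorphic function of a Brownian motion. By Itô's formula and the fact quoted above, each is a time-changed Brownian motion. By Step 2, with probability at least $1-2n2^{-K}\ge3/4$, every process stays within distance $R(z_0)$ of its own starting point $z_0$.

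With positive probability both events occur. Comparing the two lists of eigenvalues at the common endpoint, we can then pair the eigenvalues $z$ of $\Lambda+(1-\bar\zeta_0)F$ with the eigenvalues $a$ of $\Lambda+\zeta_0F$ so that $|z-a|\le R(z)+R(a)$.

If $z\ne a$, one of the two points, call it $z'$, satisfies $R(z')\ge|z-a|/2$. Hence $\Phi(z',|z-a|/2)\ge q$. Since

$$|z-a_j|^2+|a-a_j|^2\le8\big(|z'-a_j|^2+|z-a|^2/4\big),$$

we conclude that

$$\sum_j\frac{(M^2)_{jj}}{|z-a_j|^2+|a-a_j|^2}\ge\frac q8=\frac1{c_n}.$$

The set of pairs $(z,a)$ that satisfy either this inequality or $z=a$ is closed. Letting $\zeta_0\to0$ along a subsequence for which all $n$ pairs converge proves the lemma. ∎
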